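\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pairs}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf On the Time to Swarm Consensus Under Noisy Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $N$ agents in a compact convex set $D\subset\mathbb{R}^d$ repeatedly moves to the average of the agents within distance $R$, receives an independent perturbation of length at most $\delta$, and is projected back onto $D$. Known proofs that such a swarm reaches consensus give time bounds exponential in $N$. We prove that the expected time is $O(N/\delta^2)$ from every initial state, provided that the support of the noise contains a ball about the origin and $\delta\le c_dR^3/L^2$, where $L=\max(R,\operatorname{diam}D)$. This order is attained for small centered noise when $D$ has room for two separated groups. A restriction on $\delta$ in terms of $L$ is necessary. If $d\ge2$, $\delta\le R/100$ and $D$ contains a ball of radius $AR^2/\delta$, with $A$ an absolute constant, we construct a centered noise density and initial states for which the expected time is $e^{\Theta(N)}$.
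\end{abstract}

\section{Introduction}
Moving toward the center of one's visible neighbors is among the simplest rules for gathering a swarm. It is one of the flocking rules of Reynolds \cite{Reynolds}, and it defines the opinion model of Hegselmann and Krause \cite{HK}. On its own, the rule may leave the swarm in groups that cannot see one another. Fricke, Rogers, and Garg \cite{FRG} added a random walk. Their main theorem states that, in a compact convex planar domain, the agents almost surely come within the vision radius $R$ of one another and remain so. Their noise is absolutely continuous, possibly asymmetric, and supported on a neighborhood of the origin of diameter less than $R/2$.

Su, Chen, and Hong \cite{SCH} identified $R/2$ as the critical amplitude of centered noise on an interval, and Su, Guo, Chen, and Chen \cite{SGCC} treated the whole line. The closest result to ours is due to Su, Jiang, Yu, and Chen \cite{SJYC}: in a cube of any dimension, centered nondegenerate noise of amplitude at most $R/2$ gives a consensus time with finite mean. The arguments for bounded domains wait until all $N$ agents are perturbed favorably at once. The time bounds they yield are therefore exponential in $N$.

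Related continuous-time models suggest a much shorter time. Garnier, Papanicolaou, and Yang \cite{GPY} and Gerber, Gvalani, Hairer, Pavliotis, and Schlichting \cite{GGHPS} describe clusters as slow coalescing Brownian motions, which merge in a time of order $N$. For the discrete swarm with a fixed noise law and an arbitrary initial state, we know of no earlier general bound that is subexponential in $N$. The difficulty is that groups of very different sizes may see each other only in part, and may split as well as merge.

We prove two results. Let $\delta$ be the noise amplitude, and let $L$ be the larger of $R$ and the diameter of the domain. Theorem~\ref{thm:linear} bounds the expected time by $O(N/\delta^2)$ when $\delta\le c_dR^3/L^2$, a condition that does not involve $N$. It holds in every compact convex domain, from every initial state, and for every noise law whose support contains a ball about the origin. Theorem~\ref{thm:exp} shows that the hypotheses on the noise in \cite{FRG} or \cite{SJYC} do not suffice for any subexponential bound over all initial states. In a ball or cube of dimension at least two with $L/R$ large, a suitable noise of amplitude $O(R^2/L)$ keeps a ring of clusters apart for an exponentially long time.

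\section{Graph Representation}
Let $D\subset\mathbb{R}^d$ be compact and convex, and let $L=\max(R,\operatorname{diam}D)$. The agents form the node set $V=\{1,\dots,N\}$, $N\ge2$, and have positions $x_i(t)\in D$. Nodes $i$ and $j$ are \emph{adjacent} at time $t$, written $i\sim j$, if $\|x_i(t)-x_j(t)\|<R$. Loops are included. The neighbor set of $i$ is $\N_i$ and its degree is $\Delta_i=|\N_i|$. A \emph{clique} is a set of mutually adjacent nodes. Sums over pairs always run over ordered pairs.

For vectors $y_1,\dots,y_N$ we write $y_{ij}=y_i-y_j$, and $y_B=|B|^{-1}\sum_{j\in B}y_j$ for nonempty $B\subset V$. The dynamics are
\begin{equation}\label{eq:dyn}
\begin{split}
z_i(t+1)&=x_{\N_i(t)}(t),\\
x_i(t+1)&=\Pi\big(z_i(t+1)+\omega_i^{t+1}\big),
\end{split}
\end{equation}
where $\Pi$ is the nearest-point projection onto $D$. No boundary rule is specified in \cite{FRG}; projection is the rule used in \cite{SCH,SJYC}.

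The $\omega_i^t$ are i.i.d., and $\omega_i^t/\delta$ has law $\mu$. We assume throughout that $\mu$ is concentrated on the closed unit ball and that its support contains a closed ball $B(0,r)$, $r>0$. It need not be centered or have a density. By compactness,
\[
p(s):=\inf_{\|a\|\le r}\mu(B(a,s))>0\qquad(s>0).
\]
The \emph{consensus time} $\tau$ is the first time at which $V$ is a clique.

Without noise, the energy $\sum_{i,j}\min(\|x_{ij}\|^2,R^2)$ is nonincreasing. This Lyapunov function goes back to Roozbehani, Megretski, and Frazzoli \cite{RMF}. Bhattacharyya, Braverman, Chazelle, and Nguyen \cite{BBCN} and Martinsson \cite{Mar} used it to bound the freezing time. We borrow this energy and the device of estimating its change with the graph held fixed. We then tilt it by a slightly concave weight, so that the gain in one step controls the squared lengths of all edges. Perturbing an energy to expose further dissipation is a familiar idea from hypocoercivity \cite{Vil}.

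\section{Proof of Linear Consensus Time}\label{sec:linear}
We take $R=1$, except in the statements of the theorems and in the discussions. The map $\Phi(a)=\E\,\Pi(a+\omega)$ is continuous from $D$ to $D$, so it has a fixed point by Brouwer's theorem. We place the origin there. Then $\|a\|\le L$ on $D$. The projection satisfies $\|\Pi a-\Pi b\|^2\le(a-b)\cdot(\Pi a-\Pi b)$, so Jensen's inequality gives $\|\Phi(a)\|^2\le a\cdot\Phi(a)$. Hence
\begin{equation}\label{eq:firm}
\|\Phi(a)\|\le\|a\|,\qquad\|2\Phi(a)-a\|\le\|a\|.
\end{equation}

We follow the Markov chain $z(t)$. Let $\F_t$ be generated by $x(0)$ and the noise before time $t$, so that $z(t)$ is $\F_t$-measurable. Within one step we write $z=z(t)$, $x=x(t)$ and $z'=z(t+1)$. Adjacency always refers to $x$, and $\|x_i-z_i\|\le\delta$.

The first proposition records the known argument \cite{FRG,SCH,SJYC} in our setting.

\begin{prop}\label{prop:crude}
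Let $\delta<1/2$, $m_0=\lceil2L/(r\delta)\rceil$ and $p_0=p(r/2)$. Then $V$ is a clique at all times $t\ge\tau$, and $\E\tau\le m_0p_0^{-m_0N}$.
\end{prop}
\begin{proof}
If $V$ is a clique, all $z_i'$ coincide, and the next positions are within $2\delta<1$ of one another. Call agent $i$ \emph{steered} if $\|x_i\|\le\max(\|z_i\|-r\delta/2,\,1/4)$. This happens whenever $\omega_i$ is within $r\delta/2$ of the vector of length $\min(r\delta,\|z_i\|)$ that points from $z_i$ toward the origin. It thus has conditional probability at least $p_0$, independently for different agents. Averaging does not increase the largest norm, so $m_0$ consecutive steps in which every agent is steered produce consensus.
\end{proof}

In the rest of this section, $c$ and $C$ denote positive constants that depend only on $d$, while $K$ may also depend on $L$ and $\mu$. Their values may change from line to line.

\begin{lemma}\label{lem:signless}
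For all $u_1,\dots,u_N\in\mathbb{R}^d$,
\[
\sum_i\Delta_i\|u_i\|^2\le C\sum_{i\sim j}\|u_i+u_j\|^2 .
\]
\end{lemma}
\begin{proof}
Call the sum on the right $J_+$. Tile $\mathbb{R}^d$ by cubes of diameter $1/2$, and let $n_i$ be the number of agents in the cube containing $x_i$. The agents in a cube form a clique, and the pairs in it contribute $2\sum n_i\|u_i\|^2+2\|\sum u_i\|^2$ to $J_+$. Thus $\sum_{i\in V}n_i\|u_i\|^2\le J_+$. The neighbors of $i$ lie in at most $C$ cubes, so at most $Cn_i$ of them have $n_j\le n_i$. Therefore
\[
\sum_{i\sim j,\ n_j\le n_i}\|u_i\|^2\le CJ_+ .
\]
For the remaining pairs, use $\|u_i\|^2\le2\|u_i+u_j\|^2+2\|u_j\|^2$ and the same bound with $i$ and $j$ exchanged.
\end{proof}

We now define the tilted energy. Set
\[
\epsilon=c_1/L^2,\qquad\gamma=c_2\epsilon,\qquad\rho=1-2\gamma,
\]
where $c_1\le1/2$ and $c_2\le10^{-3}$ depend only on $d$ and are fixed in the next proof. Assume $\delta\le\gamma$. The weight $w(a)=1-\epsilon\|a\|^2$ takes values in $[1/2,1]$ on $D$ and is $2\epsilon L$-Lipschitz there. For $S\subset V$ let
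\[
G_S(z)=\sum_{i,j\in S}w(z_i)\big(\rho^2-\|z_{ij}\|^2\big)_+\in[0,|S|^2].
\]
For $i\in S$, let $B_i=\{j\in S:\|z_{ij}\|<1/100\}\subset\N_i$, and let $b_i$ be the average of $\Phi(z_j)$ over $j\in B_i$. The main effect of the noise on $G_S$ is measured by
\[
X_S=\sum_{i\in S}|B_i|\big(\|b_i\|^2-\|x_{B_i}\|^2\big).
\]

The next lemma holds for each realization of the noise. It will be used first with $S=T=V$. Later $H$ will be a dominant cluster, $Z$ the agents that are joining it, and $T$ the rest.

\begin{lemma}\label{lem:step}
Let $V$ be the disjoint union of $T$, $Z$ and $H$, and let $T\subset S\subset T\cup Z$ with $|S|\le n$. Suppose that every $h\in H$ satisfies $\|z_h\|\le1/8$ and
\begin{equation}\label{eq:far}
\min(\|z_i-z_h\|,\|z_i'-z_h\|)\ge1-6\gamma\quad(i\in T).
\end{equation}
Let $\Pairs$ be the set of adjacent pairs with at least one end in $T$, and let $Q=\sum_{\Pairs}\|z_{ij}\|^2$. Then
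\begin{equation}\label{eq:step}
G_T(z')-G_S(z)\ge\frac{\epsilon}{8}Q+\epsilon\rho^2X_S-Cn|Z|.
\end{equation}
\end{lemma}
\begin{proof}
For $i\in T$ put
\[
u_i=z_{\N_i}-z_i,\quad\zeta_i=x_{\N_i}-z_{\N_i},\quad q_i=\sum_{j\sim i}\|z_{ij}\|^2,
\]
and put $u_i=\zeta_i=0$ for $i\notin T$. Let $\bar z=z+u$ and $\hat z=\bar z+\zeta$. Both lie in $D^N$, and $\hat z=z'$ on $T$. Note that $\|\zeta_i\|\le\delta$ and $\sum_Tq_i\le Q$. Adjacent pairs have $\|z_{ij}\|\le1+2\gamma$, and all other pairs have $\|z_{ij}\|\ge\rho$. Define
\begin{gather*}
J=\sum_{i\in T}\Delta_i\|u_i\|^2,\qquad F(y)=\sum_{\Pairs}w(y_i)\|y_{ij}\|^2,\\
\Gamma=\sum_{i\in T}\Delta_i\big(\|z_i\|^2-\|z_i'\|^2\big).
\end{gather*}

\emph{Step 1: fixing the graph.} Let $g_{ij}(y)=w(y_i)(\rho^2-\|y_{ij}\|^2)$. Then
\[
\sum_{\Pairs}\big(g_{ij}(\hat z)-g_{ij}(z)\big)=F(z)-F(\hat z)+\epsilon\rho^2\Gamma .
\]
A nonadjacent pair in $T\times T$ contributes nothing to $G_T(z)$. An adjacent pair has $g_{ij}(z)\ge-C\gamma\|z_{ij}\|^2$, so
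\[
g_{ij}(\hat z)_+-g_{ij}(z)_+\ge g_{ij}(\hat z)-g_{ij}(z)-C\gamma\|z_{ij}\|^2 .
\]
For an adjacent pair between $T$ and $H$, (\ref{eq:far}) gives $g_{ij}(\hat z)-g_{ij}(z)\le C\gamma\|z_{ij}\|^2$. At most $2n|Z|$ pairs in $\Pairs$ meet $Z$, and their terms are bounded by $C$. Finally, $G_S(z)\le G_T(z)+2n|Z|$. Hence
\begin{equation}\label{eq:s1}
\begin{split}
G_T(z')-G_S(z)\ge{}&F(z)-F(\hat z)+\epsilon\rho^2\Gamma\\
&-C\gamma Q-Cn|Z|.
\end{split}
\end{equation}

\emph{Step 2: averaging.} We use the identity
\begin{align*}
\|z_{ij}\|^2-\|\bar z_{ij}\|^2={}&\|u_i+u_j\|^2+2u_i\cdot(z_j-\bar z_i)\\
&+2u_j\cdot(z_i-\bar z_j).
\end{align*}
For each fixed $i$, the sum of $u_i\cdot(z_j-\bar z_i)$ over $(i,j)\in\Pairs$ vanishes. Summing the identity therefore gives $\sum_{\Pairs}\|\bar z_{ij}\|^2\le Q$. Summing it with weights $w(z_i)$ gives
\begin{align*}
F(z)-F(\bar z)={}&\sum_{\Pairs}w(z_i)\|u_i+u_j\|^2\\
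&+2\sum_{\Pairs}\big(w(z_i)-w(z_j)\big)u_j\cdot(z_i-\bar z_j)\\
&+\sum_{\Pairs}\big(w(z_i)-w(\bar z_i)\big)\|\bar z_{ij}\|^2 .
\end{align*}
Since $u$ vanishes off $T$, Lemma~\ref{lem:signless} bounds the first sum below by $cJ$. In the other two we use the Lipschitz bound on $w$, the bounds $\|z_i-\bar z_j\|,\|\bar z_{ij}\|\le4$, and Cauchy--Schwarz. This yields
\begin{equation}\label{eq:s2}
F(z)-F(\bar z)\ge cJ-C\epsilon L\sqrt{QJ}.
\end{equation}

\emph{Step 3: neighbors average nearly the same noise.} For $i,j\in T$ with $\Delta_i\ge\Delta_j$, the uniform distributions on $\N_i$ and $\N_j$ are at $\ell^1$-distance $2|\N_i\setminus\N_j|/\Delta_i$. Thus, for all $i,j\in T$,
\[
\|\zeta_{ij}\|^2\le4\delta^2\Big(\frac{|\N_i\setminus\N_j|}{\Delta_i}+\frac{|\N_j\setminus\N_i|}{\Delta_j}\Big).
\]
Counting the nonadjacent pairs inside $\N_i$ gives
\[
\sum_{j\sim i}|\N_i\setminus\N_j|\le\rho^{-2}\sum_{j,k\in\N_i}\|z_{jk}\|^2\le C\Delta_iq_i .
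\]
By (\ref{eq:far}), at most $2Q+2n|Z|$ pairs in $\Pairs$ have an end outside $T$, and these have $\|\zeta_{ij}\|\le\delta$. Hence $\sum_{\Pairs}\|\zeta_{ij}\|^2\le C\delta^2(Q+n|Z|)$. By Cauchy--Schwarz and $\epsilon L\le1$,
\begin{equation}\label{eq:s3}
\begin{split}
F(\hat z)-F(\bar z)&\le\sum_{\Pairs}\big(2\|\bar z_{ij}\|+\|\zeta_{ij}\|\big)\|\zeta_{ij}\|+2\epsilon L\delta Q\\
&\le C\gamma(Q+n|Z|).
\end{split}
\end{equation}

\emph{Step 4: the gain from the weight.} Put
\[
\psi(B)=|B|\big(\|x_B\|^2-\|z_B\|^2\big)=(x_B+z_B)\cdot\sum_{j\in B}(x_j-z_j).
\]
Expanding $\|z_{\N_i}\|^2=\|z_i+u_i\|^2$, we obtain
\[
\Gamma=2\sum_{i\in T}\sum_{j\sim i}z_i\cdot z_{ij}-J-\sum_{i\in T}\psi(\N_i).
\]
In the first term, the pairs inside $T$ contribute exactly their share of $Q$, by symmetry. An edge from $i\in T$ to $j\in H$ is counted twice in $Q$, and it contributes
\[
2z_i\cdot z_{ij}\ge2\|z_{ij}\|^2-\tfrac14\|z_{ij}\|\ge\tfrac53\|z_{ij}\|^2 .
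\]
The first term is therefore at least $\frac56Q-CLn|Z|$.

For $i\in T$ let $k_i=|\N_i\setminus B_i|$. An agent in this set either has $\|z_{ij}\|\ge1/100$ or, by (\ref{eq:far}), belongs to $Z$. So $k_i\le10^4q_i+|Z|$. Averages of points of $D$ over $\N_i$ and over $B_i$ differ by at most $Lk_i/\Delta_i$, whence
\[
|\psi(\N_i)-\psi(B_i)|\le4L\delta k_i .
\]
Next, $b_i$ is the midpoint of $z_{B_i}$ and the average of $2\Phi(z_j)-z_j$ over $B_i$. Convexity and (\ref{eq:firm}) give
\[
|B_i|\big(\|b_i\|^2-\|z_{B_i}\|^2\big)\le\frac12\sum_{j\in B_i}\|z_j-z_{B_i}\|^2\le\frac{q_i}2 .
\]
Thus $-\psi(B_i)$ is at least the $i$-th term of $X_S$ minus $q_i/2$. The terms of $X_S$ with $i\in S\setminus T$ are each at most $4L\delta n$. Altogether,
\begin{equation}\label{eq:s4}
\Gamma\ge\big(\tfrac13-CL\gamma\big)Q-J+X_S-CLn|Z|.
\end{equation}

Insert (\ref{eq:s2})--(\ref{eq:s4}) into (\ref{eq:s1}), and bound the last term of (\ref{eq:s2}) by $\frac c2J+Cc_1\epsilon Q$. The coefficient of $J$ is then at least $c/2-c_1$, and that of $Q$ is at least $\epsilon(\rho^2/3-Cc_1-Cc_2)$. The constants here do not depend on $c_1$ or $c_2$. Taking these two small proves (\ref{eq:step}).
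\end{proof}

Since the energy is bounded, (\ref{eq:step}) limits how far the partial sums of $X_S$ can rise. These sums fluctuate like a random walk while many agents are away from the origin, so such a state cannot last long.

\begin{lemma}\label{lem:phase}
Let $n\ge1$ and $0<\beta<1$. Let $t_1\le t_2$ be finite stopping times, and let $S_t\subset V$ be $\F_t$-measurable. Suppose that for $t_1\le t<t_2$:

(a) $t\le\tau$, and at least $\beta n$ agents of $S_t$ have $\|z_i(t)\|>1/20$;

(b) the hypotheses of Lemma~\ref{lem:step} hold with $S=S_t$, $T=S_{t+1}$ and a set $Z=Z_t$.

Suppose also that $\sum_{t_1\le t<t_2}|Z_t|\le2n$, and let $Q_t$ be the value of $Q$ at time $t$. Then
\[
\E(t_2-t_1)\le K_\beta\frac n{\delta^2},\qquad\E\sum_{t_1\le t<t_2}Q_t\le K_\beta n^2,
\]
where $K_\beta$ depends only on $d$, $L$, $\mu$ and $\beta$.
\end{lemma}
\begin{proof}
In this proof all constants $K$ may depend on $\beta$. Write $X_t=X_{S_t}$. Summing (\ref{eq:step}) over any subinterval $I$ of $[t_1,t_2)$ gives
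\begin{equation}\label{eq:budget}
\sum_{t\in I}\big(Q_t/8+\rho^2X_t\big)\le Kn^2 .
\end{equation}

Consider one step in $[t_1,t_2)$ and condition on $\F_t$. The $x_j$ are then independent with means $\Phi(z_j)$. We have $X_t=Y-W$, where
\begin{gather*}
Y=-2\sum_{j\in S_t}|B_j|\,a_j\cdot(x_j-\Phi(z_j)),\\
W=\sum_{i\in S_t}|B_i|\,\|x_{B_i}-b_i\|^2,
\end{gather*}
and $a_j\in D$ is the average of $b_i$ over $i\in B_j$. Here $\E Y=0$ and $0\le\E W\le n\delta^2$.

Suppose $j\in S_t$ and $\|z_j\|>1/20$, and let $e=z_j/\|z_j\|$. Since $\|a_j-z_j\|\le3/100$, we have $a_j\cdot e\ge1/50$. The points $z_j$ and $z_j-r\delta e$ both lie in $D$. For each of them, $x_j$ falls within $r\delta/(200L)$ of it with probability at least $p(r/(200L))$. The values of $a_j\cdot x_j$ on these two events differ by at least $r\delta/100$, so $\operatorname{Var}(a_j\cdot x_j)\ge\delta^2/K$.

Cover $D$ by $K$ sets of diameter less than $1/100$. One of them contains $z_j$ for at least $\beta n/K$ such agents, and each of these has $|B_j|\ge\beta n/K$. Hence $\E Y^2\ge\delta^2n^3/K$. The summands of $Y$ are independent, centered and bounded by $4Ln\delta$, so $\E Y^4\le K\delta^4n^6$. By H\"older's inequality,
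\begin{equation}\label{eq:plus}
\E Y_+=\frac{\E|Y|}2\ge\frac{(\E Y^2)^{3/2}}{2(\E Y^4)^{1/2}}\ge\frac{\delta n^{3/2}}K .
\end{equation}

First suppose that $n/\delta^2\ge K_0$, where $K_0$ is so large that the last expression in (\ref{eq:plus}) is at least $2n\delta^2$. Since $(X_t)_+\ge Y_+-W$, we get $\E(X_t)_+^2\ge\delta^2n^3/K$. As $e^a\ge1+a+a_+^2/2$, there is a constant $0<\lambda\le K$ with
\[
\E\big[e^{\lambda X_t/n^2}\,\big|\,\F_t\big]\ge1+\delta^2/n .
\]
Starting at any time $s\in[t_1,t_2)$, the process
\[
(1+\delta^2/n)^{-k}\exp\Big(\lambda n^{-2}\sum_{s\le t<s+k}X_t\Big),\qquad k\ge0,
\]
stopped when $s+k=t_2$, is therefore a submartingale with initial value $1$. By (\ref{eq:budget}), its exponential factor never exceeds a constant $K_1$. Choose an integer $m\le Kn/\delta^2$ with $K_1(1+\delta^2/n)^{-m}\le1/2$. Then
\[
1\le\tfrac12+K_1\Prob(t_2\le s+m\mid\F_s).
\]
Applying this to successive blocks of $m$ steps gives $\E(t_2-t_1)\le2K_1m$.

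If instead $n/\delta^2<K_0$, then $n$, $1/\delta$ and $m_0$ are all at most $K$. By (b), at most $3n$ agents have $\|z_i\|>1/4$ at any time in $[t_1,t_2)$. The others have $\|x_i\|\le1/3$. If the former are steered for $m_0$ consecutive steps, all agents lie in $B(0,1/3)$ and consensus is reached. By (a), each block of $m_0$ steps thus ends the interval with conditional probability at least $p_0^{3nm_0}$. So $\E(t_2-t_1)\le K\le Kn/\delta^2$.

Finally, optional stopping gives
\[
\E\sum_{t_1\le t<t_2}X_t\ge-n\delta^2\,\E(t_2-t_1)\ge-Kn^2,
\]
and the second claim follows from (\ref{eq:budget}).
\end{proof}

It remains to show that a dominant cluster absorbs the other agents before it drifts away.

\begin{lemma}\label{lem:absorb}
There is $\eta>0$, depending only on $d$, $L$ and $\mu$, with the following property. Suppose that at some time, relabeled as $0$, at least $(1-\eta)N$ agents have $\|z_i\|\le1/20$. Then there is a stopping time $\sigma$ with $\E\sigma\le KN/\delta^2$ such that, with probability at least $1/2$, $V$ is a clique at time $\sigma+1$.
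\end{lemma}
\begin{proof}
Take $\eta\le\gamma/4$. No constant below depends on $\eta$. Let $V_0$ be the set of agents in the hypothesis, and let $y(t)=z_{V_0}(t)$. For nonempty $B\subset\N_i$,
\begin{equation}\label{eq:capture}
\|z_i'-x_B\|\le2|\N_i\setminus B|/\Delta_i .
\end{equation}
So an agent adjacent to all of $V_0$ has $\|z_i'-x_{V_0}\|\le2\eta$. By induction, $V_0$ is always a clique. It follows that $\|y(t+1)-y(t)\|\le2\gamma$, and that an agent adjacent to all of $V_0$ at time $t$ has $\|z_i(t+1)-y(t+1)\|\le\gamma$.

For $t\ge1$ let
\[
S_t=\{i:\|z_i(t)-y(t)\|\ge1-3\gamma\}.
\]
An agent outside $S_t$ is adjacent to all of $V_0$. Hence the sets $S_t$ decrease, and $|S_1|\le\eta N$. For $t\ge2$, every member of $H_t=V\setminus S_{t-1}\supset V_0$ has $\|z_h(t)-y(t)\|\le\gamma$. Define
\[
\sigma=\min\{t\ge2:S_t=\emptyset\text{ or }\|y(t)\|>1/10\}.
\]
For $2\le t<\sigma$ we have $t\le\tau$, and all agents of $S_t$ have $\|z_i\|>1/20$. The bounds above also give the hypotheses of Lemma~\ref{lem:step}, with $S=S_t$, $T=S_{t+1}$, $H=H_t$ and $Z_t=S_{t-1}\setminus S_{t+1}$. Each agent belongs to at most two of the sets $Z_t$.

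For each $n\in\{1,2,4,\dots\}$ with $n<2\eta N$, consider the interval of times $t\in[2,\sigma)$ at which $n/2<|S_t|\le n$. Its first step has $Q_t\le CnN$. At its remaining steps $|S_{t-1}|\le n$, so Lemma~\ref{lem:phase} applies to them with $\beta=1/2$. Summing over $n$ gives
\begin{equation}\label{eq:dyadic}
\E(\sigma-2)\le K\frac{\eta N}{\delta^2},\qquad\E\sum_{2\le t<\sigma}Q_t\le K\eta N^2 .
\end{equation}

Let $\Lambda_t=\sum_{h\in H_t}\|z_h(t)\|^2$. For $2\le t<\sigma$, the set $H_t$ is a clique of size at least $N/2$, and at most $Q_t+N|Z_t|$ edges leave it. Also $H_{t+1}\setminus H_t\subset Z_t$, and $\|z_h'\|\le1$ on $H_{t+1}$. By (\ref{eq:capture}) with $B=H_t$,
\[
\Lambda_{t+1}\le|H_t|\,\|x_{H_t}\|^2+CQ_t/N+C|Z_t| .
\]
By independence and (\ref{eq:firm}), the first term has conditional mean at most $\Lambda_t+\delta^2$. Since $\Lambda_2\le(1/20+5\gamma)^2N$, summing and using (\ref{eq:dyadic}) gives
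\[
\E\Lambda_\sigma\le(0.0031+K\eta)N .
\]
If $\|y(\sigma)\|>1/10$, then $\Lambda_\sigma\ge0.01(1-\eta)N$ by convexity. For small $\eta$, Markov's inequality bounds the probability of this event by $1/2$. Otherwise $S_\sigma=\emptyset$, all $z_i(\sigma+1)$ lie within $\gamma$ of $y(\sigma+1)$, and $V$ is a clique at time $\sigma+1$.
\end{proof}

\begin{thm}\label{thm:linear}
For each $d\ge1$ there is $c_d>0$ such that the following holds whenever $0<\delta\le c_dR^3/L^2$. For every $N$ and every initial state, all agents are within distance $R$ of one another from time $\tau$ on, and
\[
\E\tau\le K\frac{NR^2}{\delta^2},\qquad\Prob(\tau>t)\le2\exp\Big(-\frac{t\delta^2}{KNR^2}\Big),
\]
where $K$ depends only on $d$, $L/R$ and $\mu$.

If, in addition, $\mu$ is centered and $D$ contains two balls of radius $s\ge2\delta$ separated by a gap of at least $R$, then $\E\tau\ge Ns^2/(20\delta^2)$ for some initial state.
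\end{thm}
\begin{proof}
Take $c_d=c_1c_2$, so that $\delta\le\gamma$, and take $\eta$ from Lemma~\ref{lem:absorb}. Run the chain until time $\tau+1$, or until fewer than $\eta N$ agents have $\|z_i\|>1/20$. By Lemma~\ref{lem:phase} with $S_t=V$, $Z_t=\emptyset$, $n=N$ and $\beta=\eta$, this takes expected time at most $KN/\delta^2$. If consensus has not been reached, apply Lemma~\ref{lem:absorb}. From any state, such a round has expected length at most $KN/\delta^2$ and ends in consensus with probability at least $1/2$. The strong Markov property gives $\E\tau\le KN/\delta^2$.

By Markov's inequality, each block of $\lceil2KN/\delta^2\rceil$ steps then reaches consensus with conditional probability at least $1/2$. This gives the tail bound after enlarging $K$. Consensus persists by Proposition~\ref{prop:crude}.

For the lower bound, start $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ agents at the centers of the two balls. Each group has a common value of $z_i$. Consider the sum of the squared displacements of these two values. While it is at most $s^2/4$, no projection occurs and the groups are separate cliques. During this time its mean increases by at most $\delta^2/\lfloor N/2\rfloor+\delta^2/\lceil N/2\rceil\le5\delta^2/N$ per step. Optional stopping gives $\E\tau\ge Ns^2/(20\delta^2)$.
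\end{proof}

\subsection{Discussion}
The upper bound holds for every initial state, so it covers the uniformly scattered swarm of \cite{FRG}. Under the additional hypotheses of the theorem, the worst-case order $N/\delta^2$ is exact in $N$ and $\delta$ jointly. We make no such claim about the dependence of $K$ on $L/R$.

The restriction on $\delta$ enters through Lemma~\ref{lem:step}. There, an edge of length close to $R$ gains an amount of order $R^2/L^2$ from the concavity of the weight, while the noise may cost an amount of order $\delta/R$. The next section shows that in a large domain the noise can indeed cancel the contraction.

\section{Exponentially Slow Consensus}\label{sec:slow}
Place clusters around a large circle, slightly more than $R$ apart, so that only rare outliers of neighboring clusters see each other. If the outliers that are seen lie on the outer side of their clusters, the pull on each cluster can be tangent to the circle, and the ring does not shrink. We first construct this geometry. Again $R=1$, and $\mathbf{e}_1,\dots,\mathbf{e}_d$ are the coordinate vectors.

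\begin{lemma}\label{lem:ring}
There is an absolute constant $A$ such that, for $d\ge2$ and $0<\delta\le1/100$, the following exist: an odd $M>10$; points $v_a\in B(0,A/\delta-1)$ and numbers $k_a>0$, indexed modulo $M$; a number $0<s<\delta/M$; and a finite set of \emph{sites} in $B(0,0.9\delta)$ that includes all $\pm\delta\mathbf{e}_l/10$. They have these properties.

(a) Consecutive points $v_a$ are more than $1+1.3\delta$ apart, and other pairs are more than $3/2$ apart.

(b) For sites $\alpha,\alpha'$, the distance $\|v_{a+1}+\alpha'-v_a-\alpha\|$ is either above $1+2s$ or below $1-2s$. In the second case we call $(\alpha,\alpha')$ an \emph{$a$-link}. Each $a$ has at least one link.

(c) Given positive weights $\nu_\alpha$ on the sites, let $f_a^+$ and $f_a^-$ be the averages of $v_{a+1}+\alpha'-v_a$ and of $v_a+\alpha-v_{a+1}$ over the $a$-links, weighted by $\nu_\alpha\nu_{\alpha'}$. The weights can be chosen to make all the vectors
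\[
g_a=k_af_a^++k_{a-1}f_{a-1}^-
\]
arbitrarily small.
\end{lemma}
\begin{proof}
In this proof $C$ is absolute. Take $M$ odd in $[A_0/\delta,A_0/\delta+2]$, with $A_0$ a large absolute constant, and let $A=A_0+1$. For $1\le a\le M$ put
\[
r_a=\delta\Big(0.8-\frac{a}{10M}\Big),\qquad\vartheta_a=\arcsin\frac{1+2r_a}{2\varrho},
\]
where $\varrho\in[M/7,M]$ is chosen, by continuity, so that $\sum_a\vartheta_a=\pi$. In a plane, inscribe in the circle of radius $\varrho$ about the origin the convex polygon $v_1,\dots,v_M$ whose side from $v_a$ to $v_{a+1}$ has length $1+2r_a$. Let $u_a$ be the unit direction of this side and $n_a$ its outward unit normal. Define
\[
o_a=(1+r_a)\tan(\vartheta_a)\,n_a,\qquad\alpha_a^\pm=o_a\pm r_au_a .
\]

We have $\vartheta_a\le C/M$. For $a<M$ we also have $|\vartheta_{a+1}-\vartheta_a|\le C/M^2$ and $\|n_{a+1}-n_a\|\le C/M$. So, for large $A_0$, $\|o_a\|\le\delta/10$ and
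\[
\|o_{a+1}-o_a\|\le C/M^2<r_a-r_{a+1}\qquad(a<M).
\]
The balls $B(o_a,r_a)$, $1\le a\le M$, thus lie in $B(0,0.9\delta)$, each in the interior of the preceding one. If $\alpha,\alpha'\in B(o_a,r_a)$, then
\[
\|v_{a+1}+\alpha'-v_a-\alpha\|\ge1+2r_a+(\alpha'-\alpha)\cdot u_a\ge1,
\]
and the distance equals $1$ exactly for $(\alpha,\alpha')=(\alpha_a^+,\alpha_a^-)$. Call this the \emph{main pair} of side $a$. Any other pair of the points $\alpha_b^\pm$ giving a distance at most $1$ must involve an index $b<a$.

Let $t_a$ be the forward unit tangent of the circle at $v_a$, and put $k_a=\cos\vartheta_a/(1+r_a)$. Since $t_a=u_a\cos\vartheta_a+n_a\sin\vartheta_a$ and $t_{a+1}=u_a\cos\vartheta_a-n_a\sin\vartheta_a$,
\begin{equation}\label{eq:tangent}
\begin{split}
k_a(v_{a+1}+\alpha_a^--v_a)&=t_a,\\
k_a(v_a+\alpha_a^+-v_{a+1})&=-t_{a+1}.
\end{split}
\end{equation}

Now multiply all $v_a$ and $\alpha_a^\pm$ by a common factor slightly below $1$. The distances in (b) that were at most $1$ become less than $1$, the others remain above $1$, and (a) holds. Take as sites the rescaled $\alpha_a^\pm$ together with the points $\pm\delta\mathbf{e}_l/10$. By (a), a pair involving one of the latter gives a distance above $1+0.3\delta$. So (b) holds for small $s$.

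Give $\alpha_a^\pm$ the weight $\kappa^{3^{M-a}}$, with $0<\kappa<1$, and give the other sites weight $1$. The main pair of side $a$ has weight $\kappa^{2\cdot3^{M-a}}$, and every other $a$-link has weight at most $\kappa^{3\cdot3^{M-a}}$. As $\kappa\to0$, the averages $f_a^\pm$ tend to their values at the main pair, and $g_a\to0$ by (\ref{eq:tangent}).
\end{proof}

\begin{thm}\label{thm:exp}
Let $d\ge2$ and $0<\delta\le R/100$, and suppose that $D$ contains a ball of radius $AR^2/\delta$. There is a centered noise law, with a density that is positive on the open ball of radius $\delta$ about the origin and zero elsewhere, and there is $b>0$, such that for every sufficiently large $N$ some initial state satisfies
\[
\Prob(\tau\le e^{bN})\le e^{-bN}.
\]
For this noise, $\sup_{x(0)}\E\tau=e^{\Theta(N)}$.
\end{thm}
\begin{proof}
\emph{Step 1: the noise and the initial state.} Place the origin at the center of the given ball and apply Lemma~\ref{lem:ring}. Put $h=s^2\min_ak_a/4$, and fix weights $\nu_\alpha$ such that $L\sum_a\|g_a\|\le h$. Let $P_a$ be the sum of $\nu_\alpha\nu_{\alpha'}$ over the $a$-links. Since $M$ is odd, the equations
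\begin{equation}\label{eq:mass}
m_am_{a+1}P_a=k_a
\end{equation}
have a positive solution, as one sees by taking logarithms. Split $V$ into groups $V_a$ of sizes $N_a=Nm_a/\sum_{a'}m_{a'}+O(1)$, and start the agents of $V_a$ at $v_a$.

For small $\theta>0$, the noise is a mixture of three kinds of draw:
\begin{itemize}
\item for each site $\alpha$, with probability $\theta\nu_\alpha$, a uniform point of $B(\alpha,\theta)$ (\emph{type $\alpha$});
\item with probability $\theta^2$, a uniform point of $B(0,\delta)$ (\emph{background type});
\item otherwise, a uniform point of a ball of radius $\theta$ (\emph{central type}).
\end{itemize}
The center of the last ball is chosen to make the mean zero, and it has norm $O(\theta)$. From here on, implied constants depend on the objects fixed before $\theta$, but not on $\theta$, $N$ or time. We take $\theta$ small and then $N$ large.

\emph{Step 2: a convex potential.} The function
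\[
\phi(v)=\tfrac12\E\operatorname{dist}(v+\omega,D)^2
\]
is convex. Its gradient $\nabla\phi(v)=\E(\mathrm{Id}-\Pi)(v+\omega)$ is $1$-Lipschitz, and $\E\,\Pi(v+\omega)=v-\nabla\phi(v)$. Let $Y_a=z_{V_a}$ and $y_a=Y_a-v_a$, and define the convex function
\begin{align*}
\Psi(y)={}&\sum_am_a^2\,\phi(v_a+y_a)\\
&+\theta^2\sum_a\Big(\frac{k_a}2\|y_{a+1}-y_a\|^2-g_a\cdot y_a\Big).
\end{align*}
Call $z$ a \emph{ring state} if $\Psi(y)\le h\theta^2$ and, in each group, the numbers $\|z_i-Y_a\|$ have maximum at most $\theta^{1/2}$ and average at most $\theta^{3/2}$. Since $\Psi(0)=0$, the state $z(1)$ is a ring state.

In a ring state, $\|y_a\|\le L$ and the choice of the weights give
\begin{equation}\label{eq:rigid}
\|y_{a+1}-y_a\|\le s,\qquad\phi(Y_a)=O(\theta^2).
\end{equation}
For each site,
\[
\phi(Y_a)\ge\tfrac12\theta\nu_\alpha\big(\operatorname{dist}(Y_a+\alpha,D)-\theta\big)_+^2,
\]
so $Y_a+\alpha$ is within $O(\theta^{1/2})$ of $D$. An agent of $V_a$ of type $\alpha$ therefore has
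\begin{equation}\label{eq:site}
x_i=Y_a+\alpha+O(\theta^{1/2}).
\end{equation}
Using the sites $\pm\delta\mathbf{e}_l/10$ and convexity, we also see that $D\supset B(Y_a,\delta/(20\sqrt d))$. Central draws from points of $B(Y_a,\theta^{1/2})$ are thus never projected. Consequently, on that ball, $\nabla\phi$ has norm $O(\theta)$ and Lipschitz constant $O(\theta)$.

These facts determine most of the graph. Each group is a clique. By Lemma~\ref{lem:ring}(a), (\ref{eq:rigid}) and $Ms<\delta$, nonconsecutive groups are not adjacent, so there is no consensus. For the same reasons, an agent of central type has no neighbor in another group. By Lemma~\ref{lem:ring}(b) and (\ref{eq:site}), an agent of type $\alpha$ in $V_a$ and one of type $\alpha'$ in $V_{a+1}$ are adjacent exactly when $(\alpha,\alpha')$ is an $a$-link.

\emph{Step 3: one step from a ring state.} Call a step \emph{typical} if, in each group, the frequency of each type is within $\theta^3$ of its probability, and $x_{V_a}$ is within $\theta^3$ of its conditional mean. By Hoeffding's inequality \cite{Hoe}, for large $N$ a step is typical with conditional probability at least $1-e^{-2bN}$, where $b>0$ does not depend on $N$ or on the state.

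In a typical step from a ring state, the Lipschitz bound on $\nabla\phi$ and the bound on the average of $\|z_i-Y_a\|$ give
\[
x_{V_a}=Y_a-\nabla\phi(Y_a)+O(\theta^{5/2})=Y_a+O(\theta).
\]
For $i\in V_a$ let $F_i=\N_i\setminus V_a$. Then
\begin{equation}\label{eq:foreign}
z_i'=x_{V_a}+\frac1{N_a+|F_i|}\sum_{j\in F_i}(x_j-x_{V_a}).
\end{equation}
Only $O(\theta N)$ agents are not of central type. So $|F_i|=O(\theta N)$, and $F_i$ is empty for all but $O(\theta N)$ agents. The new deviations $\|z_i'-Y_a'\|$ therefore have maximum $O(\theta)$ and average $O(\theta^2)$, as a ring state requires.

Now average (\ref{eq:foreign}) over $V_a$. Replacing the denominator by $N_a$, replacing $x_{V_a}$ by $Y_a$ inside the sum, and dropping the pairs with a background draw each cost $O(\theta^3)$. Each $a$-link accounts for $N_aN_{a+1}(\theta^2\nu_\alpha\nu_{\alpha'}+O(\theta^4))$ edges. By (\ref{eq:mass}) and (\ref{eq:site}), for large $N$,
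\begin{align*}
y_a'={}&y_a-\nabla\phi(Y_a)+\frac{\theta^2k_a}{m_a^2}\big(f_a^++y_{a+1}-y_a\big)\\
&+\frac{\theta^2k_{a-1}}{m_a^2}\big(f_{a-1}^-+y_{a-1}-y_a\big)+O(\theta^{5/2}).
\end{align*}
Take gradients and norms with respect to the inner product $\sum_am_a^2\,y_a\cdot\tilde y_a$. The last formula then reads
\[
y'=y-\nabla\Psi(y)+O(\theta^{5/2}).
\]
For small $\theta$, $\nabla\Psi$ is $\frac32$-Lipschitz. Hence
\begin{align*}
\Psi(y')&\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+\tfrac34\|y'-y\|^2\\
&\le\Psi(y)-\tfrac18\|\nabla\Psi(y)\|^2+O(\theta^5).
\end{align*}
If $\Psi(y)\le h\theta^2/2$, this gives $\Psi(y')\le h\theta^2$. Otherwise, convexity and $\Psi(0)=0$ give
\[
h\theta^2/2<\Psi(y)\le\|\nabla\Psi(y)\|\,\|y\|.
\]
Since $\|y\|=O(1)$, the decrease is then at least a constant times $\theta^4$, and $\Psi(y')\le\Psi(y)$. In both cases $z'$ is a ring state.

Consensus therefore requires an atypical step, and $\Prob(\tau\le t)\le te^{-2bN}$. Take $t=e^{bN}$. The matching upper bound on $\E\tau$ is Proposition~\ref{prop:crude}.
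\end{proof}

\subsection{Discussion}
The noise of Theorem~\ref{thm:exp} satisfies the hypotheses placed on the noise in both \cite{FRG} and \cite{SJYC}. Under those hypotheses alone, the exponential bound over all initial states is thus of the right form. If the same noise is scaled down until Theorem~\ref{thm:linear} applies, the worst-case time becomes linear in $N$. Weakening the random control can therefore gather a large swarm much faster.

Both the noise and the initial state in Theorem~\ref{thm:exp} are specially constructed. The theorem does not assert slow consensus for isotropic noise, or from a uniformly scattered start.

\section{Conclusion}
For noise whose support contains a ball about the origin, an amplitude of at most $c_dR^3/L^2$ guarantees consensus in expected time linear in the number of agents, in any compact convex domain and from any initial state. In large balls and cubes of dimension at least two, an amplitude of order $R^2/L$ already permits an exponentially long delay. We have not located the transition between these two scales. The corresponding bounds under the probabilistic connectivity proposed in \cite{FRG} are also left open.

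\end{document}
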